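# DP-AdamW Revisited: A Short Convergence Proof Covering Weight Decay, Momentum and Bias Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training increasingly relies on adaptive optimizers, whose guarantees can be hard to check. Chooi, Cong, Li and Sun stated convergence theorems for *DP-AdamW* and *DP-AdamW-BC*, with proofs that rest on two earlier analyses of Adam. We give a self-contained treatment. For every positive weight decay, their statements follow in a few lines, because they leave one constant unspecified. We therefore also prove an explicit bound, which yields an $O(\ln T/\sqrt T)$ rate. A single argument with two short lemmas covers both optimizers, with or without momentum, and uses no concentration inequality. The explicit bound restores a factor missing from the published weight decay term. Counterexamples show that this factor is necessary, and that the published statements fail at zero weight decay.

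## 1 Introduction

Models trained on sensitive records can reveal those records. The standard defense is DP-SGD (Abadi et al., 2016), which obtains differential privacy (DP) by clipping and perturbing gradients. Chooi et al. (2025) pass the same gradients to AdamW (Loshchilov & Hutter, 2019). Their main theoretical results, Theorems 3.5 and 3.6 of their paper, bound the expected squared gradient of the resulting optimizers without and with momentum.

We prove these results in two forms.

- **The published form** (Theorem 2) asserts that some constant $c(\lambda)$ makes the bound true, where $\lambda$ is the weight decay. We prove it for all $\lambda>0$. This is easy, but says nothing about convergence.
- **The explicit form** (Theorem 3 and Corollary 4) has no unspecified constant. Its short proof is our main contribution.

We do not prove the published inequality for $\lambda=0$, or with the value $c=1+1/\lambda$ that appears in the original proof. Both versions are false (Proposition 5).

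Section 2 reviews earlier work, Section 3 states the results, and Sections 4 and 5 discuss them. All proofs are in the appendices.

## 2 Motivation and Related Work

Ward et al. (2019) analyzed AdaGrad by comparing its denominator with a predictable surrogate, applying Young's inequality, and summing the errors to a logarithm. Défossez et al. (2022) extended this method to Adam, treating momentum in a separate argument that expands it into past gradients. Tang et al. (2024) added concentration bounds to handle Gaussian privacy noise. Chooi et al. import these estimates and add a recursion for $\mathbb E\|\theta_t\|^2$. Checking their proof thus requires all three of the later papers.

We keep the surrogate, the logarithmic sum, the expansion into past gradients and the recursion for $\mathbb E\|\theta_t\|^2$. These ideas belong to the authors above, and we prove what we need of them. Section 4 describes what we remove.

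Other analyses address different statements. Guo et al. (2021) need large momentum and two-sided bounds on the adaptive step. Li et al. (2025) bound the $\ell_1$ gradient norm of non-private AdamW with tuned momentum and stability constant. Liu et al. (2026) treat a private federated variant, with a bound polynomial in the inverse stability constant. Our first counterexample uses the confinement of AdamW to a box, studied by Xie & Li (2024).

## 3 DP-AdamW: Algorithm and Theoretical Guarantees

### 3.1 The Algorithms

Vector operations act coordinatewise. Let $g_t=\bar g_t+z_t\in\mathbb R^d$, where $\bar g_t$ is the mean of $B$ gradients clipped to norm $C$. The noise $z_t\sim\mathcal N(0,\Phi I)$ is drawn independently, with $\Phi=(\sigma C/B)^2$. For $0\le\beta_1<\beta_2<1$, put

$$m_t=\sum_{k<t}\beta_1^kg_{t-k},\qquad v_t=\sum_{k<t}\beta_2^kg_{t-k}^2,\qquad w_t=\sum_{k<t}\beta_2^k,$$

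with sums starting at $k=0$. We study the recursion

$$\theta_t=(1-\lambda\eta_t)\theta_{t-1}-a_tu_t,\qquad u_t=\frac{m_t}{D_t},\qquad D_t^2=\psi_t(v_t).\tag{1}$$

Adam's moment estimates are $\hat m_t=\frac{1-\beta_1}{1-\beta_1^t}m_t$ and $\hat v_t=v_t/w_t$, so (1) includes the following methods.

| Method | Direction multiplied by $\eta_t$ | $a_t/\eta_t$ | $\psi_t(y)$ |
|---|---|---|---|
| DP-AdamW | $\hat m_t/\sqrt{\hat v_t+\epsilon_0}$ | $\frac{1-\beta_1}{1-\beta_1^t}\sqrt{w_t}$ | $y+\epsilon_0w_t$ |
| DP-AdamW-BC | $\hat m_t/\sqrt{\max(\hat v_t-\Phi,\gamma)}$ | $\frac{1-\beta_1}{1-\beta_1^t}\sqrt{w_t}$ | $\max(y-\Phi w_t,\gamma w_t)$ |
| Sum form | $m_t/\sqrt{v_t+\epsilon_0}$ | $1$ | $y+\epsilon_0$ |

Here $\epsilon_0,\gamma>0$, and $\Phi>0$ for DP-AdamW-BC. The first two rows are Algorithms 1 and 2 of Chooi et al. The third is the normalization of Défossez et al., from which the published schedule and estimates come.

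### 3.2 Privacy Guarantees

**Theorem 1** (Chooi et al., Theorem 3.1). *Any $(\epsilon,\delta)$ guarantee that the DP-SGD privacy analysis gives for the noised gradients also holds for (1).*

Appendix A recalls the standard proof.

### 3.3 Convergence Guarantees

Let the sample losses $f$ be drawn independently, with $\mathbb E\nabla f=\nabla F$. We use the assumptions of Chooi et al.

**Assumption 1.** $F\ge F_*$. We write $\Delta=F(\theta_0)-F_*$.

**Assumption 2.** $\|\nabla f(\theta)\|\le C_1\le C$ almost surely, for all $\theta$.

**Assumption 3.** $\nabla F$ is $L$-Lipschitz.

*Remark.* By Assumption 2, clipping is inactive and $\|\nabla F\|\le C_1$.

Put $q=\beta_1/\beta_2$, $\rho=\beta_1/\sqrt{\beta_2}$ and $\tilde T=T-\frac{\beta_1}{1-\beta_1}$. Draw $\tau\in\{0,\dots,T-1\}$ independently with $\mathbb P(\tau=t)\propto1-\beta_1^{T-t}$, which is uniform when $\beta_1=0$. Define

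$$\ell(x)=d\Big(\ln\Big|1+\frac{x}{1-\beta_2}\Big|-T\ln\beta_2\Big),$$

$$\mathcal E(x)=\begin{cases}\dfrac{4x^2}{\sqrt{1-\beta_2}}+\dfrac{\eta L(1+\lambda)x}{1-\beta_2},&\beta_1=0,\\[3mm]\dfrac{\eta L(1-\beta_1)x}{(1-q)(1-\beta_2)}+\dfrac{2\eta^2L^2\beta_1}{(1-q)(1-\beta_2)^{3/2}}+\dfrac{12x^2\sqrt{1-\beta_1}}{(1-q)^{3/2}\sqrt{1-\beta_2}},&\beta_1>0,\end{cases}$$

$$W(c,R)=\frac1{2T}\Big(C_1^2+\|\theta_0\|^2+cR\max_t(\eta_t+\eta_t^2)\Big)\Big(\lambda\sum_{t=1}^T\eta_t+\frac L2(\lambda+\lambda^2)\sum_{t=1}^T\eta_t^2\Big).$$

The four published bounds all read

$$\mathbb E\|\nabla F(\theta_\tau)\|^2\le\frac{2H\Delta}{\eta\tilde T}+ER+W(c,R),\tag{2}$$

with the following entries. The condition $\beta_1<\beta_2$ is needed for $\mathcal E$ to be defined.

| Case | $H$ | $E$ | $R$ |
|---|---|---|---|
| DP-AdamW, $\beta_1=0$ | $\delta_0+C_1$ | $\frac dT\mathcal E(\sqrt{C^2+\Phi})$ | $\ell((C^2+\Phi)/\epsilon_0)$ |
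| BC, $\beta_1=0$ | $\sqrt{(\delta_0+C_1)^2-\Phi}$ | $\frac dT\mathcal E(C)$ | $\ell(-(C^2+\Phi)/\Phi)$ |
| DP-AdamW, $\beta_1>0$ | $\delta_0+C_1$ | $d\,\mathcal E(\delta_0)$ | $\ell(\delta_0^2/\epsilon_0)$ |
| BC, $\beta_1>0$ | $\sqrt{(\delta_0+C_1)^2-\Phi}$ | $d\,\mathcal E(\sqrt{\delta_0^2-\Phi})$ | $\ell(-\delta_0^2/\Phi)$ |

**Theorem 2** (cf. Theorems 3.5 and 3.6 of Chooi et al.). *Under Assumptions 1–3, let $\lambda>0$, $\tilde T>0$ and $\eta_t=\eta(1-\beta_1)\sqrt{w_t}$. Then (2) holds in all four cases, for every $\delta_0\ge0$ that makes the entries real, with*

$$c=\frac{2C_1^2}{\lambda\eta^2(1-\beta_1)^2\beta_2(1-\beta_2)}.$$

*Remark.* This $c$ depends only on parameters that the original statements allow. Those statements also impose a lower bound on $\delta_0$ and permit a failure probability, and we need neither. However, this $c$ makes the right side at least $C_1^2$. A useful guarantee requires the next theorem.

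Let $s^2=C_1^2+\Phi$, and set

$$(\nu,\kappa,S^2)=\begin{cases}(\epsilon_0,\ 1,\ s^2+\epsilon_0)&\text{for DP-AdamW and the sum form},\\(\Phi,\ 1+2\Phi/\gamma,\ \max(C_1^2,\gamma))&\text{for DP-AdamW-BC}.\end{cases}$$

Write $R_*=\ell(s^2/\nu)$, $a=\max_{t\le T}a_t$ and $\Theta^2=\max_{0\le t\le T}\mathbb E\|\theta_t\|^2$.

**Theorem 3.** *Under Assumptions 1–3, take any $\lambda\ge0$ and any deterministic schedule $\eta_t>0$. Put*

$$p_j=\sum_{t=j}^T\frac{\beta_1^{t-j}a_t}{\sqrt{w_t}},\qquad A=\frac{a\sqrt{\kappa R_*}}{1-\rho},\qquad Z=\lambda\Theta\Big(\sum_t\eta_t^2\Big)^{1/2}.$$

*Then all three methods satisfy*

$$\frac3{4S}\sum_{j=1}^Tp_j\,\mathbb E\|\nabla F(\theta_{j-1})\|^2\le\Delta+\frac{3as\kappa R_*}{(1-q)^{3/2}}+\frac L2\,\frac{1+\rho}{1-\rho}(A+Z)^2+\lambda C_1\Theta\sum_t\eta_t.\tag{3}$$

*If $0<\lambda\eta_t\le1$ for all $t$, then also*

$$\Theta\le\|\theta_0\|+A\sqrt T,\qquad\Theta^2\le\|\theta_0\|^2+\frac{\kappa R_*}{\lambda(1-\rho)^2}\max_t\frac{a_t^2}{\eta_t}.\tag{4}$$

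The original proof also uses $\lambda\eta_t\le1$, tacitly. Substituting a schedule puts (3) in the shape of (2).

**Corollary 4.** *Suppose also that $a_t=\eta(1-\beta_1)\sqrt{w_t}$, $\tilde T>0$ and $\lambda\eta_t\le1$. Then*

$$\mathbb E\|\nabla F(\theta_\tau)\|^2\le\frac{4S\Delta}{3\eta\tilde T}+\kappa\max\Big(1,\frac sS\Big)\frac{\mathcal E(S)R_*}{\tilde T}+\frac{8(1+\rho)ST}{(1-\rho)\eta\tilde T}\,W(c,R_*),\tag{5}$$

*where $c=\frac{\kappa}{\lambda(1-\rho)^2}\max_t(a_t/\eta_t)^2$. The last term is absent when $\lambda=0$.*

*Remark.* For the sum form this is the published schedule, $\kappa\max(1,s/S)=1$, and $c=1/\lambda$ when $\beta_1=0$. The first two terms of (5) are then at most those of (2) whenever the published denominator bounds dominate $S$. Precisely, it suffices that $S\le\min(\delta_0+C_1,\sqrt{C^2+\Phi})$ if $\beta_1=0$, and that $S\le\delta_0$ and $\tilde T\ge1$ otherwise. The second term improves by a factor of $d$ or $d\tilde T$, respectively. With bias correction, the leading coefficient is free of $\Phi$, but the second term acquires a dependence on $\gamma$.

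For the two algorithms, the schedule is $\eta_t=\eta(1-\beta_1^t)$. Following Défossez et al., take $\eta=T^{-1/2}$ and $\beta_2=1-1/T$. Let $\lambda\le1/T$, and fix all other parameters, including $\sigma$. Then $a\le1$, $\sum_t\eta_t\le\sqrt T$, $\sum_t\eta_t^2\le1$ and $R_*=O(\ln T)$. By the first bound in (4), the right side of (3) is $O(\ln T)$. Since $\sum_jp_j\ge\eta\tilde T$,

$$\mathbb E\|\nabla F(\theta_\tau)\|^2=O(\ln T/\sqrt T).$$

The last result explains why (5) must differ from (2).

**Proposition 5.** *Under the hypotheses of Theorem 3.5 of Chooi et al., inequality (2) can fail in each of these situations:*

1. *$\lambda=1$ and $c=o(1/\eta)$ as $\eta\to0$, for all three methods. This includes $c=1+1/\lambda$.*
2. *$\lambda=0$ and the stability constant is large, for all three methods.*
3. *$\lambda=0$ and $\gamma$ is small, for DP-AdamW-BC.*

Appendix B proves Theorems 2 and 3 and Corollary 4. Appendix C proves Proposition 5.

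## 4 Discussion

Three changes shorten the argument.

*First, a variance computation replaces concentration.* Earlier proofs bound the denominators at all times on an event of high probability. We use the tangent line of $y^{-1/2}$, whose error is absorbed by the logarithmic sum already present. The sub-exponential estimates, the union bound and the threshold $\delta_0$ disappear.

*Second, momentum needs no separate proof.* One scalar lemma applies to a gradient of any age. We measure whole trajectories in a single $L^2$ norm, so the triangle inequality replaces the nested sums and the momentum summation lemmas of Défossez et al.

*Third, bias correction needs no separate proof.* We use only that $\psi_t$ is nondecreasing, is 1-Lipschitz and obeys two size bounds. Subtracting $\Phi$ and flooring at $\gamma$ preserves these properties.

The factor of order $1/\eta$ in the last term of (5) is also present in the original argument. The final rearrangement in the proof of Theorem 3.5 there multiplies by $2(\delta_0+C_1)/(\eta T)$, but the weight decay term is only divided by $T$.

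## 5 Conclusion

One elementary argument gives explicit guarantees for DP-AdamW and DP-AdamW-BC, with or without momentum. It yields convergence when the weight decay shrinks with the horizon. We have not optimized the dependence on $\gamma$, and, like the original theorems, our results do not cover active clipping.

## Impact Statement

This work concerns optimization guarantees. The corrections do not affect the privacy of either optimizer or the experiments of Chooi et al.

## A Privacy Guarantees: Proofs

*Proof of Theorem 1.* The DP-SGD analysis covers the release of $g_1,\dots,g_T$ when each query point is a function of the earlier releases. By (1), $\theta_t$ is a function of $g_1,\dots,g_t$ and public parameters. The analysis therefore applies, and publishing the iterates is post-processing. ∎

## B Convergence Guarantees: Proofs

### B.1 Proof of Theorem 2

In each case $R=\ell(x)$ with $x\ge0$ or $x\le-1$. In the last row this holds because $\sqrt{\delta_0^2-\Phi}$ is real. If $x\ge0$, then $R\ge-\ln\beta_2\ge1-\beta_2$. If $x\le-1$, then $R\ge\ln\frac{\beta_2}{1-\beta_2}-\ln\beta_2\ge\beta_2$. Hence $R\ge\beta_2(1-\beta_2)$, and the first two terms of (2) are nonnegative. Since $\eta_t\ge\eta(1-\beta_1)$, on every trajectory

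$$W(c,R)\ge\tfrac12c\lambda\eta^2(1-\beta_1)^2R\ge C_1^2\ge\|\nabla F(\theta_\tau)\|^2.\qquad∎$$

### B.2 Proof of Theorem 3

Write $G_t=\nabla F(\theta_{t-1})$, and let $\mathbb E_t$ condition on the first $t$ steps. In each coordinate, $\mathbb E_{t-1}g_t=G_t$ and $\mathbb E_{t-1}g_t^2\le s^2$. Each $\psi_t$ is nondecreasing and 1-Lipschitz, and

$$y+\nu\le\kappa\psi_t(y)\quad(y\ge0),\qquad\psi_t(s^2w_t)\le S^2w_t.\tag{6}$$

These bounds follow from $w_t\ge1$. For bias correction, the first reads $y+\Phi\le\psi_t(y)+2\Phi w_t\le\kappa\psi_t(y)$. The denominators are bounded away from zero, so all expectations below are finite.

For a random sequence $X=(X_t)_{t\le T}$, define the norm $N(X)=(\sum_t\mathbb E\|X_t\|^2)^{1/2}$. Let $U^k_t=g_{t-k}/D_t$ for $t>k$, and $U^k_t=0$ otherwise. Thus $u=\sum_{k\ge0}\beta_1^kU^k$.

**Lemma 6.** *We have $N(U^k)^2\le\beta_2^{-k}\kappa R_*$ and $d\sum_t\frac{s^2}{S^2w_t}\le\kappa R_*$.*

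*Proof.* Fix a coordinate. Since $1-x\le-\ln x$,

$$\frac{g_t^2}{v_t+\nu}\le\ln\frac{v_t+\nu}{\beta_2v_{t-1}+\nu}\le\ln\frac{v_t+\nu}{v_{t-1}+\nu}-\ln\beta_2.$$

Telescoping, Jensen's inequality and $\mathbb Ev_T\le s^2/(1-\beta_2)$ give $\sum_t\mathbb E\frac{g_t^2}{v_t+\nu}\le R_*/d$. The first claim follows because $\kappa D_t^2\ge v_t+\nu\ge\beta_2^k(v_{t-k}+\nu)$. For the second, apply the same computation to the constant sequence $g_t=s$, and use $\kappa S^2w_t\ge s^2w_t+\nu$. ∎

**Lemma 7.** *For $0\le k<t$ and $j=t-k$, in each coordinate,*

$$\mathbb E\frac{G_jg_j}{D_t}\ge\frac{3\,\mathbb EG_j^2}{4S\sqrt{w_t}}-s\sqrt{k+1}\,\Big(2\,\mathbb E\frac{g_j^2}{D_t^2}+\frac{s^2}{S^2w_t}\Big).$$

*Proof.* Abbreviate $G=G_j$, $g=g_j$ and $D=D_t$. We first replace $D$ by a quantity $P$ known before step $j$. Put

$$b^2=\psi_t(\beta_2^{k+1}v_{j-1}),\qquad r=s\sqrt{w_{k+1}},\qquad P=\sqrt{b^2+r^2}.$$

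As $\psi_t$ is nondecreasing and 1-Lipschitz, $D=\sqrt{b^2+Y^2}$ for some $Y\ge0$ with $Y^2\le\sum_{l=j}^t\beta_2^{t-l}g_l^2$. Hence $(P-D)^2\le(r-Y)^2\le r^2+Y^2$, and so $\mathbb E_{j-1}(P-D)^2\le2r^2$. By Young's inequality,

$$\frac{Gg}D=\frac1P\Big(Gg+G(P-D)\frac gD\Big)\ge\frac1P\Big(Gg-\frac{G^2(P-D)^2}{8r^2}-2r^2\frac{g^2}{D^2}\Big).$$

Conditioning on the first $j-1$ steps and using $P\ge r$, we get

$$\mathbb E\frac{Gg}D\ge\frac34\,\mathbb E\frac{G^2}P-2r\,\mathbb E\frac{g^2}{D^2}.\tag{7}$$

Next we replace $P$ by the constant $K=S\sqrt{w_t}$. We have $g_l^2\le s^2+\xi_l$, where the $\xi_l=2\bar g_lz_l+z_l^2-\Phi$ are martingale differences with $\mathbb E\xi_l^2\le4C_1^2\Phi+2\Phi^2\le2s^4$. Thus $v_t\le s^2w_t+M$, where $M=\sum_{l\le t}\beta_2^{t-l}\xi_l$ has mean zero and variance at most $2s^4w_t$. Its positive part satisfies $\mathbb EM_+=\frac12\mathbb E|M|\le s^2\sqrt{w_t}$. Also $r^2\le s^2\sqrt{(k+1)w_t}$, because $w_{k+1}\le\min(k+1,w_t)$.

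By (6) and the Lipschitz property, $P^2\le D^2+r^2\le K^2+M_++r^2$. The convex function $y^{-1/2}$ lies above its tangent at $K^2$, so

$$\mathbb E\frac{G^2}P\ge\frac{\mathbb EG^2}K-\frac{C_1^2(\mathbb EM_++r^2)}{2K^3}\ge\frac{\mathbb EG^2}K-\frac{C_1^2}S\sqrt{k+1}\,\frac{s^2}{K^2}.$$

Insert this in (7), and use $C_1^2\le sS$ and $r\le s\sqrt{k+1}$. ∎

*Proof of Theorem 3.* Lemma 6 and the triangle inequality give $N(u)\le\sqrt{\kappa R_*}/(1-\rho)$. The sequence of increments $\theta_t-\theta_{t-1}$ therefore has norm at most $V=A+Z$. Summing the smoothness inequality for $F$ along (1) gives

$$\sum_k\beta_1^k\sum_{t>k}a_t\,\mathbb E\langle G_t,U^k_t\rangle\le\Delta+\frac L2V^2+\lambda C_1\Theta\sum_t\eta_t.\tag{8}$$

The sequence $(G_t-G_{t-k})_{t>k}$ has norm at most $kLV$, by Assumption 3 and the triangle inequality. By Cauchy–Schwarz, replacing $G_t$ with $G_{t-k}$ changes the left side of (8) by at most

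$$LVa\sqrt{\kappa R_*}\sum_kk\rho^k=\frac{\rho}{1-\rho}LVA\le\frac\rho{1-\rho}LV^2.$$

After this replacement, Lemmas 6 and 7 bound the left side from below by

$$\frac3{4S}\sum_jp_j\,\mathbb E\|G_j\|^2-3as\kappa R_*\sum_kq^k\sqrt{k+1}.$$

The last sum is at most $\big(\sum_kq^k\cdot\sum_k(k+1)q^k\big)^{1/2}=(1-q)^{-3/2}$. This proves (3).

If $0<\lambda\eta_t\le1$, the triangle inequality and the convexity of $\|\cdot\|^2$, applied to (1), give

$$\|\theta_t\|\le\|\theta_{t-1}\|+a\|u_t\|,\qquad\|\theta_t\|^2\le\|\theta_{t-1}\|^2+\frac{a_t^2}{\lambda\eta_t}\|u_t\|^2.$$

Summing over $t$ and using the bound on $N(u)$ proves (4). ∎

### B.3 Proof of Corollary 4

Here $p_j=\eta(1-\beta_1^{T-j+1})$, so the sum on the left of (3) is at least $\eta\tilde T\,\mathbb E\|\nabla F(\theta_\tau)\|^2$. Multiply (3) by $4S/(3\eta\tilde T)$, and use $(A+Z)^2\le\frac32A^2+3Z^2$.

By (4), $TW(c,R_*)\ge\lambda C_1\Theta\sum_t\eta_t+LZ^2/4$. The terms containing $\Theta$ are therefore bounded by the last term of (5).

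Since $a\le\eta(1-\beta_1)/\sqrt{1-\beta_2}$, the remaining coefficient of $\kappa R_*/\tilde T$ is at most

$$\frac{4Ss(1-\beta_1)}{(1-q)^{3/2}\sqrt{1-\beta_2}}+\frac{\eta LS(1-\beta_1)^2}{(1-\beta_2)(1-\rho)^2}+\frac{2\eta LS\rho(1-\beta_1)^2}{(1-\beta_2)(1-\rho)^3}.\tag{9}$$

For $\beta_1=0$, this is at most $\max(1,s/S)\,\mathcal E(S)$.

For $\beta_1>0$, let $e_1,e_2,e_3$ be the three terms of $\mathcal E(S)$, in order. From $\rho^2=\beta_1q$ we get $(1-\rho)^2\ge(1-\beta_1)(1-q)$ and $\rho\le\sqrt{\beta_1}\le(1+\beta_1)/2$. Hence $(1-\rho)^3\ge(1-\beta_1)^{7/4}(1-q)^{5/4}/\sqrt2$. The terms of (9) are then at most

$$\frac sS\cdot\frac{e_3}3,\qquad e_1,\qquad2\sqrt{e_2e_3/12}\le e_2+\frac{e_3}{12}.$$

Their sum is again at most $\max(1,s/S)\,\mathcal E(S)$. ∎

## C Counterexamples

*Proof of Proposition 5.* Take $d=C=C_1=L=1$, $\beta_1=0$ and $\beta_2=1-10^{-4}$, so that $\eta\le\eta_t\le100\eta$. Let $f=F$, with

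$$F'(\theta)=\max(-1,\min(1,\theta-\theta^*)),\qquad F_*=F(\theta^*).$$

In each example $\Phi\le1$, and as $T\to\infty$ we have $\eta\to0$ and $R/T\to-\ln\beta_2$. Hence $ER<0.1$ for large $T$. At any fixed confidence level, the published condition on $\delta_0$ is met by some $\delta_0=O(\ln T)$.

**Part 1.** Take $\lambda=\Phi=\epsilon_0=\gamma=1$, $\theta_0=\theta^*=202$ and $\eta=2/T$, with $T$ large and even. By (6), $|u_t|\le\sqrt\kappa<2$. Since $a_t\le100\eta_t$,

$$\theta_t-200\le(1-\eta_t)(\theta_{t-1}-200).$$

Thus $\theta_t\le200+2(1-\eta)^t\le201$ for $t\ge T/2$, and the left side of (2) is at least $1/2$. On the right, $\Delta=0$ and $W=O((1+c)\eta)$. So (2) fails for large $T$ if $c=o(1/\eta)$.

**Part 2.** Take $\lambda=0$, $\Phi=1$, $\theta_0=\theta^*+1$ and $\eta=T^{-1/2}$. Fix $T$ so large that the right side of (2) is below $1/2$ when $\epsilon_0=\gamma=1$. Now let $\epsilon_0,\gamma\to\infty$. The right side does not increase. Every iterate tends to $\theta_0$ almost surely, so the left side tends to $1$.

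**Part 3.** Take $\lambda=0$, $\theta_0=\theta^*$ and $\eta=\Phi=1/T$. Consider the event that $0<z_1^2\le\Phi$ and $|z_t|\le1/2$ for all $t\le T$. Fix $T\ge16$ so large that this event has probability above $0.6$ and the right side of (2) is below $0.1$.

On this event, $\theta_1-\theta^*=-\eta z_1/\sqrt\gamma$. Suppose that $t\ge2$ and that $\theta_1,\dots,\theta_{t-1}$ all lie at distance at least $1$ from $\theta^*$. Then $v_t\ge w_{t-1}/4\ge w_t/8\ge2\Phi w_t$, so $D_t^2\ge v_t/2$ and $|u_t|\le\sqrt2$.

As $\gamma\to0$, the first step diverges while these bounds on the later steps stay fixed. By induction, for small enough $\gamma$ every later iterate stays at distance at least $1$ from $\theta^*$. By Fatou's lemma, the left side of (2) has lower limit at least $0.6(1-1/T)>1/2$. ∎
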